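\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}
\title{Convergence of mean-field gradient descent ascent at every temperature: high-dimensional games with strong random bilinear interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
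The mean-field gradient descent-ascent (GDA) is a basic method for computing mixed Nash equilibria of entropy-regularized games. At low temperature it can oscillate forever when the players are strongly coupled. We show that for high-dimensional games $f(x)+x^\top Py-g(y)$, a strong random coupling leads to convergence instead. The functions $f,g$ may be nonconvex. We assume dimension-free smoothness bounds, and dimension-free log-Sobolev inequalities for all linear tilts of their Gibbs measures. Fix any temperature and any learning rate ratio, and let $P$ have uniformly random singular vectors and sufficiently spread singular values. Then, from any initialization independent of $P$ with bounded second moment per coordinate, the dynamics converges exponentially with high probability, at every rate below the log-Sobolev rate. This covers Gaussian matrices of large but dimension-independent norm. The conclusion can fail for the diagonal matrix with the same singular values. The proof rests on an averaging limit, in which an exact entropy identity forces the oscillation to decay.
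\end{abstract}

\section{Introduction}
A min-max problem $\min_x\max_yK(x,y)$ with a nonconvex-nonconcave objective may have no saddle point. A standard remedy is to let the players choose probability distributions and to add an entropy term at temperature $\beta^{-1}$. The regularized game has a unique mixed Nash equilibrium (MNE) under mild conditions \cite{domingo}. The natural algorithm for finding it is the mean-field gradient descent-ascent (GDA), in which each player runs a Langevin dynamics against the current distribution of the other. We write $\eta$ for the ratio of the two learning rates.

Wang and Chizat \cite{wcopen} asked whether this dynamics converges when $\eta=1$. Convergence from arbitrary initial data is known when $K$ is strongly convex-concave \cite{cai,conger}, and when $\eta$ is very large or very small \cite{maying,lu}. An and Lu \cite{anlu} treated finite $\eta$ and locally nonconvex-nonconcave objectives, provided that the temperature is high and the interaction between the players is weak. Without such restrictions, the MNE is known to be locally stable \cite{seo,wclocal,anwang}.

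Some restriction is necessary. Mourrat and Pillaud-Vivien \cite{mpv} found a game
\begin{equation}\label{game}
K(x,y)=f(x)+x^\top Py-g(y),\qquad x,y\in\R^n,
\end{equation}
with $n=1$ and double-well potentials $f,g$, whose mean-field GDA oscillates forever when the interaction is strong and the temperature is low. The linear theory points the other way. For quadratic games in high dimension, a strong interaction with random singular vectors is helpful: the convergence rate of GDA is then governed by the average curvature rather than the smallest one \cite{wcpartial}. An and Lu \cite[Appendix A]{anlu} explained this by averaging over the fast rotation that $P$ generates. These two facts lead to the following question:
\begin{center}
\textit{Does a typical strong interaction make the mean-field GDA oscillate or converge?}
\end{center}
For high-dimensional games of the form \eqref{game}, under the assumptions below, we prove that it converges.

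\subsection{Our contributions}
\begin{itemize}
\item We fix arbitrary $\beta,\eta>0$, and assume that $f,g$ satisfy dimension-free smoothness bounds and log-Sobolev inequalities for all linear tilts. If $P$ has Haar distributed singular vectors and sufficiently spread singular values, then the mean-field GDA converges exponentially to the MNE with probability at least $1-Ce^{-cn}$ (Theorem \ref{thm:main}). The initialization is arbitrary, provided that it is independent of $P$ and has second moment $O(n)$. The threshold on the singular values, the rate and the prefactor do not depend on $n$. In particular, $P$ may have independent $N(0,\gamma^2/n)$ entries with $\gamma$ a large constant (Corollary \ref{cor:gauss}).

\item We identify the mechanism. Under strong random interaction, the dynamics is close on bounded time intervals to a closed system for the oscillation amplitude and the centered distribution. This system satisfies an entropy identity in which $f$ and $g$ do not appear (Theorem \ref{thm:entropy}). The damping comes from the Fisher information, so we impose no sign condition on the Hessians or on their traces.

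\item We show that the randomness cannot be dropped. There is a game satisfying our assumptions on $f,g$ which fails to converge when $P$ is diagonal, and converges with high probability after the singular vectors of $P$ are randomized (Theorem \ref{thm:cycle}).
\end{itemize}
To our knowledge, Theorem \ref{thm:main} is the first non-local convergence result for the unmodified dynamics that allows nonconvexity, low temperature, strong interaction and $\eta=1$ together. This is the regime of the counterexample in \cite{mpv}.

\subsection{Related works}
\paragraph{Mean-field GDA.} Uniform log-Sobolev inequalities for best responses are the usual assumption in this area. They give convergence when the timescales are separated \cite{lu} or the gradients are averaged in time \cite{kim}. The local results \cite{seo,wclocal} use the skew-symmetry of the linearized interaction in a negative Sobolev norm, and we use the same cancellation. We need a basin of attraction of Wasserstein radius of order $\sqrt n$, which requires a different estimate of the nonlinear terms. The Fokker--Planck equation with prescribed mean, which appears in Lemma \ref{lem:frozen}, was studied through relative entropy in \cite{ens}.

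\paragraph{Averaging methods.} Averaging over fast phases is classical \cite{svm}. A linear system can be stabilized by a fast rotation when its trace is negative \cite{cdi}. Our random model for $P$ is the one of \cite{wcpartial}. Those results are linear and finite-dimensional, and the sign of the trace is an assumption in them.

\paragraph{Concentration of measure.} We need an ergodic estimate that holds for all orbits of a random rotation at once (Claim \ref{claim}). Its proof combines concentration with nets, as in Milman's proof of Dvoretzky's theorem \cite{ms} and its version for averages of independent rotations \cite{blm}. Here the rotations belong to a single one-parameter group and are not independent.

\paragraph{Organization.} Section \ref{sec:setup} describes the dynamics and states the results informally. Section \ref{sec:avg} studies the averaged dynamics. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:cycle} gives the example with diagonal interaction. Claim \ref{claim} is proved in Appendix \ref{app}.

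\section{Setup and main results}\label{sec:setup}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The expectation $\E$ is over initial positions and Brownian motions, with $P$ held fixed. Other expectations carry a subscript. For a random vector $\xi$, we put $\|\xi\|=(\E|\xi|^2)^{1/2}$ and $\cC\xi=\xi-\E\xi$. Inside the Wasserstein distance $W_2$, a random vector stands for its law.

Let $H(\rho)=\int\rho\log\rho$ and $I(\rho)=\int|\nabla\log\rho|^2d\rho$, and let $\KL(\rho|\nu)$ and $I(\rho|\nu)$ be their relative versions. A measure $\nu$ satisfies the log-Sobolev inequality LSI$(\alpha)$ if $2\alpha\KL(\rho|\nu)\le I(\rho|\nu)$ for all $\rho$. This implies the Poincar\'e inequality $\alpha\mathrm{Var}_\nu(\phi)\le\int|\nabla\phi|^2d\nu$ and Talagrand's inequality $\alpha W_2^2(\rho,\nu)\le2\KL(\rho|\nu)$ \cite{bgl,ov}.

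\subsection{Continuous games with bilinear interaction}
The regularized game associated with \eqref{game} is
\[
\min_p\max_q\ \iint K\,dp\,dq+\beta^{-1}H(p)-\beta^{-1}H(q),
\]
over probability measures with finite second moments. Its two-timescale mean-field GDA is
\begin{subequations}\label{pde}
\begin{align}
\partial_tp_t&=\nabla\cdot\Big(p_t\Big(\nabla f+P\int y\,dq_t\Big)\Big)+\beta^{-1}\Delta p_t,\\
\partial_tq_t&=\eta\,\nabla\cdot\Big(q_t\Big(\nabla g-P^\top\int x\,dp_t\Big)\Big)+\eta\beta^{-1}\Delta q_t.
\end{align}
\end{subequations}
Let $\alpha_x,\alpha_y$ be the log-Sobolev constants of the two players, and let $(p^*,q^*)$ be the MNE. Our main result states that for a strong random $P$, with high probability,
\[
W_2(p_t\otimes q_t,p^*\otimes q^*)\le Ce^{-\lambda t}\,W_2(p_0\otimes q_0,p^*\otimes q^*),\qquad\lambda<\beta^{-1}\min\{\alpha_x,\eta\alpha_y\}.
\]
Theorem \ref{thm:main} gives the precise statement and assumptions.

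As in \cite{anlu}, a rescaling makes the interaction skew-symmetric. In the variable $y/\sqrt\eta$, system \eqref{pde} becomes the same system with $\eta=1$, with $g$ replaced by $g(\sqrt\eta\,\cdot)$, and with $P$ replaced by $\sqrt\eta P$. We therefore take $\eta=1$ in all proofs. Put
\[
N=2n,\qquad V(x,y)=f(x)+g(y),\qquad A=\begin{bmatrix}0&P\\-P^\top&0\end{bmatrix}.
\]
By the solution of \eqref{pde} we mean the law $p_t\otimes q_t$ of the process
\begin{equation}\label{sde}
dZ_t=-\nabla V(Z_t)\,dt-A\,\E Z_t\,dt+\sqrt{2\beta^{-1}}\,dB_t,
\end{equation}
which is well posed when $\nabla V$ is Lipschitz.

\subsection{The averaged dynamics}
The mean $m_t=\E Z_t$ and the fluctuation $\xi_t=\cC Z_t$ satisfy
\begin{equation}\label{split}
\dot m_t=-Am_t-\E\nabla V(\xi_t+m_t),\qquad d\xi_t=-\cC\nabla V(\xi_t+m_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t.
\end{equation}
Thus the interaction rotates the mean and does not act directly on the fluctuation. We will show that, inside time integrals, the rotating mean behaves like $r_tG$, where $r_t$ is a scalar and $G\sim N(0,\Id/N)$ is an independent Gaussian vector. With $V_t(z)=\E_GV(z+r_tG)$, the resulting system is
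\begin{equation}\label{avg}
\dot r_t=-\E\,\E_G\langle G,\nabla V(\bar\xi_t+r_tG)\rangle,\qquad d\bar\xi_t=-\cC\nabla V_t(\bar\xi_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t,
\end{equation}
with $r_0=|m_0|$ and $\bar\xi_0=\xi_0$. It does not involve $P$. If $\bar\rho_t$ is the law of $\bar\xi_t$, then
\[
\frac{d}{dt}\big(N\log r_t+H(\bar\rho_t)\big)=-\beta^{-1}I(\bar\rho_t).
\]
In words, the potential contracts or expands the amplitude $r_t$ and the width $e^{-H(\bar\rho_t)/N}$ of the distribution at the same rate, while the noise increases only the width. The width stays bounded, so the amplitude must vanish. When $n=1$ the mean moves on a circle, which is far from Gaussian, and this balance is lost.

\section{Convergence of the averaged dynamics}\label{sec:avg}
We begin with the assumptions on the potentials and the initialization.

\begin{assumption}[regularity]\label{as:reg}
There are $L,R>0$ such that each $h\in\{f,g\}$ is smooth and satisfies, for all $x,x',v\in\R^n$,
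\[
|\nabla h(0)|\le L\sqrt n,\qquad\|\nabla^2h(x)\|_\op\le L,\qquad|(\nabla^2h(x)-\nabla^2h(x'))v|\le L|x-x'|\,|v|_\infty.
\]
The initial laws satisfy $\int|x|^2dp_0+\int|y|^2dq_0\le R^2n$.
\end{assumption}

\begin{assumption}[log-Sobolev inequalities]\label{as:lsi}
There are $\alpha_x,\alpha_y>0$ such that, for every $h\in\R^n$, the functions $e^{-\beta(f(x)-h\cdot x)}$ and $e^{-\beta(g(y)-h\cdot y)}$ are integrable, and their normalizations satisfy LSI$(\alpha_x)$ and LSI$(\alpha_y)$ respectively.
\end{assumption}

Every best response in the game is one of the measures in Assumption \ref{as:lsi}. As an example, consider a sum $\sum_ih_i(x_i)$ in which each $h_i$ is a strongly convex function plus a bounded function, with constants uniform in $i$, and $h_i'(0),h_i'',h_i'''$ are uniformly bounded. It satisfies both assumptions at every $\beta$, with constants independent of $n$. This follows from the Bakry--\'Emery criterion, the Holley--Stroock perturbation lemma and tensorization \cite{bgl}. Such a sum can have exponentially many local minima.

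The rescaling to $\eta=1$ changes $L,R$ by factors depending only on $\eta$, and replaces $\alpha_y$ by $\eta\alpha_y$. After enlarging $L$, the three bounds of Assumption \ref{as:reg} hold for $V$. Every measure $\nu_h\propto e^{-\beta(V(z)-h\cdot z)}$, $h\in\R^N$, satisfies LSI$(\alpha)$, where in terms of the original parameters
\[
\alpha=\min\{\alpha_x,\eta\alpha_y\},\qquad\lambda_0:=\alpha/\beta.
\]
From now on, $C,c>0$ denote constants that depend only on $L,R,\beta,\eta,\alpha_x,\alpha_y$ and on the chosen decay rates. Constants $C_T$ may also depend on a time $T$. None of them depends on $n$ or $P$.

\begin{lemma}\label{lem:tilt}
For every $m\in\R^N$ there is a unique $\theta(m)$ such that $\pi_m:=\nu_{\theta(m)}$ has mean $m$. The Jacobian of $\theta$ is symmetric with spectrum in $[\lambda_0,L]$, and
\[
\theta(m)=\int\nabla V\,d\pi_m,\qquad\int|z|^2d\pi_0+|\theta(0)|^2\le Cn,\qquad W_2(\pi_m,\pi_0)\le C|m|.
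\]
The game has a unique MNE. It is $\rho^*=p^*\otimes q^*=\pi_{m^*}$, where $\theta(m^*)+Am^*=0$.
\end{lemma}
\begin{proof}
The mean of $\nu_h$ has Jacobian $\beta\,\mathrm{Cov}(\nu_h)$ with respect to $h$. The Poincar\'e inequality gives $\mathrm{Cov}(\nu_h)\preceq\alpha^{-1}\Id$. For a unit vector $a$, integration by parts gives
\[
\int\nabla V\,d\nu_h=h,\qquad\mathrm{Cov}_{\nu_h}(a\cdot z,a\cdot\nabla V)=\beta^{-1},\qquad\mathrm{Var}_{\nu_h}(a\cdot\nabla V)\le L\beta^{-1}.
\]
Hence $\mathrm{Cov}(\nu_h)\succeq(\beta L)^{-1}\Id$ by Cauchy--Schwarz. The mean map is therefore a diffeomorphism, and its inverse $\theta$ has the stated Jacobian. We also get $\int|z|^2d\pi_0\le N/\alpha$, and so $|\theta(0)|\le C\sqrt n$. Talagrand's inequality and the LSI give $W_2(\pi_m,\pi_0)\le\alpha^{-1}I(\pi_m|\pi_0)^{1/2}=|\theta(m)-\theta(0)|/\lambda_0$.

A pair $(p,q)$ with joint mean $m$ is an MNE if and only if each law is the Gibbs best response to the other, that is, $p\otimes q=\nu_{-Am}$. This amounts to $\theta(m)+Am=0$. The map $\theta+A$ is Lipschitz and strongly monotone, so it has exactly one zero.
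\end{proof}

We will use the standard entropy production formula (see \cite[Section 7.4]{bkrs} and \cite[Chapter 10]{ags}). Suppose that $d\xi_t=b_t(\xi_t)dt+\sqrt{2\beta^{-1}}dB_t$, where $b$ is continuous and uniformly Lipschitz in space. If the law $\rho_t$ has finite entropy and second moment at some time, then from that time on $H(\rho_t)$ is locally absolutely continuous, and for almost every $t$,
\begin{equation}\label{production}
\frac{d}{dt}H(\rho_t)=-\E\,\mathrm{div}\,b_t(\xi_t)-\beta^{-1}I(\rho_t).
\end{equation}

The next lemma concerns a perturbed Langevin dynamics whose mean is frozen.

\begin{lemma}\label{lem:frozen}
Let $U_t(z)$ be a continuous vector field, uniformly Lipschitz in $z$, with $|U_t(z)|\le a_t$ for a continuous function $a$. Let $\xi_0$ be square integrable with mean $m$, and let
\begin{equation}\label{frozen}
d\xi_t=-\cC\big(\nabla V(\xi_t)+U_t(\xi_t)\big)\,dt+\sqrt{2\beta^{-1}}\,dB_t.
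\end{equation}
For every $\lambda\in(0,\lambda_0)$ and $t\ge0$, the law $\rho_t$ of $\xi_t$ satisfies
\[
W_2^2(\rho_t,\pi_m)\le C\Big(e^{-2\lambda t}W_2^2(\rho_0,\pi_m)+\int_0^te^{-2\lambda(t-s)}a_s^2\,ds\Big).
\]
For $t\ge1$, the same bound holds for $\KL(\rho_t|\pi_m)$.
\end{lemma}
\begin{proof}
Let $\xi'$ be the stationary diffusion with drift $\theta(m)-\nabla V$ and law $\pi_m$, driven by $B$, with $(\xi_0,\xi_0')$ optimally coupled. It solves \eqref{frozen} with $U=0$. Gr\"onwall's inequality gives
\[
\|\xi_t-\xi_t'\|\le e^{Lt}\Big(W_2(\rho_0,\pi_m)+\int_0^ta_s\,ds\Big),
\]
which proves the lemma for $t\le1$.

To bound the entropy at time $1$, we use coupling by change of measure \cite{atw}. The process $\hat\xi_t=\xi_t+(1-t)(\xi_0'-\xi_0)$ starts with law $\pi_m$ and ends at $\xi_1$. Its drift is $\theta(m)-\nabla V(\hat\xi_t)+\hat u_t$, where $\hat u$ is adapted and
\[
\|\hat u_t\|\le(L+1)\|\xi_0-\xi_0'\|+L\|\xi_t-\xi_t'\|+a_t.
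\]
By Girsanov's theorem, the relative entropy of its path law with respect to that of $\xi'$ is at most $\frac\beta4\int_0^1\|\hat u_t\|^2dt$. Hence $\KL(\rho_1|\pi_m)\le C\big(W_2^2(\rho_0,\pi_m)+\int_0^1a_s^2ds\big)$.

For $t\ge1$, put $h_t=\E\nabla V(\xi_t)$ and
\[
\mathcal I_t=I(\rho_t|\nu_{h_t})=\|\nabla\log\rho_t(\xi_t)+\beta\,\cC\nabla V(\xi_t)\|^2.
\]
The mean of $\rho_t$ stays equal to $m$. It\^o's formula, \eqref{production} and Young's inequality give
\[
\frac{d}{dt}\KL(\rho_t|\pi_m)\le-\beta^{-1}\mathcal I_t+a_t\sqrt{\mathcal I_t}\le-\frac\lambda\alpha\mathcal I_t+Ca_t^2.
\]
Since $\log(\pi_m/\nu_{h_t})$ is affine and $\rho_t,\pi_m$ have the same mean,
\[
\mathcal I_t\ge2\alpha\KL(\rho_t|\nu_{h_t})=2\alpha\big(\KL(\rho_t|\pi_m)+\KL(\pi_m|\nu_{h_t})\big)\ge2\alpha\KL(\rho_t|\pi_m).
\]
Gr\"onwall's and Talagrand's inequalities finish the proof.
\end{proof}

The drift of \eqref{avg} is Lipschitz on $\R\times L^2$. The system is therefore well posed, and
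\begin{equation}\label{apriori}
|r_t|+\|\bar\xi_t\|\le C_T\sqrt n\qquad\text{for }t\le2T.
\end{equation}
We now prove the main result of this section.

\begin{thm}\label{thm:entropy}
Suppose that Assumptions \ref{as:reg} and \ref{as:lsi} hold. If $r_0>0$, then $r_t>0$ for all $t$, and for almost every $t\ge1$,
\begin{equation}\label{identity}
\frac{d}{dt}\big(N\log r_t+H(\bar\rho_t)\big)=-\beta^{-1}I(\bar\rho_t).
\end{equation}
If $r_0=0$, then $r_t\equiv0$. In both cases, $r_t+W_2(\bar\rho_t,\pi_0)\le C\sqrt n\,e^{-ct}$ for all $t\ge0$.
\end{thm}
\begin{proof}
The process $\bar\xi$ solves \eqref{frozen} with $m=0$, $U_t=\nabla V_t-\nabla V$ and $a_t=L|r_t|$. Lemma \ref{lem:frozen} and \eqref{apriori} give $\KL(\bar\rho_1|\pi_0)\le Cn$. Gaussian integration by parts and \eqref{production} give, respectively,
\begin{equation}\label{tworates}
\dot r_t=-\frac{r_t}{N}\,\E\Delta V_t(\bar\xi_t),\qquad\frac{d}{dt}H(\bar\rho_t)=\E\Delta V_t(\bar\xi_t)-\beta^{-1}I(\bar\rho_t).
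\end{equation}
This proves the statements on the sign of $r_t$ and the identity \eqref{identity}.

Next we bound the second moment uniformly in time. Let $\cF(\rho)=\int V\,d\rho+\beta^{-1}H(\rho)$. For centered $\rho$ we have $\cF(\rho)-\cF(\pi_0)=\beta^{-1}\KL(\rho|\pi_0)$. Put $\mathcal G_t=\E V_t(\bar\xi_t)+\beta^{-1}H(\bar\rho_t)$. By It\^o's formula and \eqref{tworates},
\begin{align*}
\dot{\mathcal G}_t&=-\dot r_t^2-\|\cC\nabla V_t(\bar\xi_t)\|^2+2\beta^{-1}\E\Delta V_t(\bar\xi_t)-\beta^{-2}I(\bar\rho_t)\\
&=-\dot r_t^2-\|\cC\nabla V_t(\bar\xi_t)+\beta^{-1}\nabla\log\bar\rho_t(\bar\xi_t)\|^2\le0.
\end{align*}
Convolution does not increase $H$. Thus, for $t\ge1$,
\[
\cF\big(\mathrm{Law}(\bar\xi_t+r_tG)\big)\le\mathcal G_t\le\mathcal G_1\le\cF(\bar\rho_1)+\tfrac L2r_1^2\le\cF(\pi_0)+Cn.
\]
Talagrand's inequality now gives $\|\bar\xi_t\|^2+r_t^2\le Cn$.

This bound has two consequences. First, $N=-\int z\cdot\nabla\log\bar\rho_t\,d\bar\rho_t$ implies $I(\bar\rho_t)\ge N^2/\|\bar\xi_t\|^2\ge cn$. Second, we have $\cF(\bar\rho_1)-\cF(\bar\rho_t)\le Cn$ and $|V(z)-V(0)|\le C(n+|z|^2)$, so $H(\bar\rho_1)-H(\bar\rho_t)\le Cn$. When $r_0>0$, integrating \eqref{identity} gives
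\[
N\log(r_t/r_1)\le Cn-cn(t-1).
\]
Hence $r_t\le C\sqrt n\,e^{-ct}$. The bound on $W_2(\bar\rho_t,\pi_0)$ follows from Lemma \ref{lem:frozen}, after decreasing $c$.
\end{proof}

\section{Convergence of the game with random interaction}\label{sec:main}
We say that $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$, with $0\le\sigma_1\le\dots\le\sigma_n$, is \emph{$\delta$-spread} if no closed interval of length $1$ contains more than $\delta n$ of the $\sigma_j$, counted with multiplicity. This forces $n\ge1/\delta$ and $\sigma_n\ge1/\delta-1$. A small $\delta$ thus means high dimension and strong interaction. Repeated and vanishing singular values are allowed.

\begin{assumption}[random interaction]\label{as:P}
We have $P=O_1\Sigma O_2^\top$, where $\Sigma$ is $\delta$-spread and $O_1,O_2$ are independent Haar distributed orthogonal matrices. The data $f,g,p_0,q_0,\Sigma$ are deterministic.
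\end{assumption}

\begin{thm}\label{thm:main}
Let $\beta,\eta,L,R,\alpha_x,\alpha_y>0$ and $0<\lambda<\beta^{-1}\min\{\alpha_x,\eta\alpha_y\}$. There are $\delta,c,C>0$, depending only on these seven numbers, with the following property. Under Assumptions \ref{as:reg}, \ref{as:lsi} and \ref{as:P}, with probability at least $1-Ce^{-cn}$ over $P$, the solution of \eqref{pde} satisfies
\begin{equation}\label{decay}
W_2(p_t\otimes q_t,p^*\otimes q^*)\le Ce^{-\lambda t}\,W_2(p_0\otimes q_0,p^*\otimes q^*)\qquad\text{for all }t\ge0.
\end{equation}
\end{thm}

\begin{cor}\label{cor:gauss}
Suppose that Assumptions \ref{as:reg} and \ref{as:lsi} hold for deterministic data, with constants independent of $n$. Let $\lambda,\delta$ be as in Theorem \ref{thm:main}, and fix $\gamma\ge1/\delta$. If $P$ has independent $N(0,\gamma^2/n)$ entries, then \eqref{decay} holds with probability tending to one as $n\to\infty$.
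\end{cor}
\begin{proof}
By orthogonal invariance, $P$ has the law of $O_1\Sigma O_2^\top$ with $O_1,O_2$ Haar and $O_1,O_2,\Sigma$ independent. The empirical distribution function of the $\sigma_j/\gamma$ converges uniformly, in probability, to that of the quarter-circle law \cite{mp}, whose density is at most $2/\pi$. So $\Sigma$ is $\gamma^{-1}$-spread with probability tending to one. We apply Theorem \ref{thm:main} conditionally on $\Sigma$.
\end{proof}

\begin{remark}
The rate has the form $\min\{c_1,\eta c_2\}$ found in \cite{anlu} for weak interaction. It is the rate that the log-Sobolev inequalities guarantee when the players do not interact. No rate above $\lambda_0$ is possible in general: if $V(z)=\lambda_0|z|^2/2$, then $|m_t|=e^{-\lambda_0t}|m_0|$ for every $P$. The threshold $\delta$ given by our proof becomes very small at low temperature, and we have not tried to optimize it.
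\end{remark}

\paragraph{Proof of Theorem \ref{thm:main}.} Part 1 collects the properties of the random rotation. Part 2 shows that \eqref{split} follows \eqref{avg} on bounded time intervals. Part 3 shows that the MNE attracts a Wasserstein ball of radius of order $\sqrt n$. Part 4 combines these facts with Theorem \ref{thm:entropy}.

Rescaling to $\eta=1$ multiplies $\delta$ by at most $\lceil\eta^{-1/2}\rceil$, so it does not affect the statement. We always take $\delta$ below a small absolute constant, and we put $\omega=\delta^{1/5}$. Note that $n^{-1/2}\le\omega$. In Parts 1--3, constants do not depend on $\delta$, and \emph{with high probability} means with probability at least $1-C\delta^{-1}e^{-\delta n}$.

\paragraph{Part 1.} Let $O=\mathrm{diag}(O_1,O_2)$. We identify $\R^N$ with $\mathbb C^n$ by $(x,y)\mapsto x+iy$. Then $O$ is real-linear, commutes with complex conjugation, and
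\[
e^{-tA}=Oe^{it\Sigma}O^\top.
\]
We use the following concentration inequality \cite[Theorem 5.17]{meckes}. If $F$ is $\ell$-Lipschitz for the Frobenius norm on a connected component of $\mathsf O(d)\times\mathsf O(d)$, then under the normalized Haar measure of that component,
\begin{equation}\label{conc}
\mathbb P(F\ge\E_OF+s)\le\exp\big(-(d-2)s^2/(24\ell^2)\big).
\end{equation}
We apply it conditionally on $\det O_1$ and $\det O_2$. Since $n\ge3$, this conditioning does not change the law of $(Oz,Oz')$ for any two vectors $z,z'$.

Divide $\{1,\dots,n\}$ into consecutive blocks of $k=\lceil\delta n\rceil\le2\delta n$ indices, the last one possibly shorter. There are at most $2/\delta$ blocks, and $w_b$ denotes the restriction of a vector $w$ to block $b$. Since $\sigma_{j+k}-\sigma_j\ge1$, singular values in blocks $b$ and $b'$ differ by at least $|b-b'|-1$. For every $t_0\in\R$ and $a\in\mathbb C^n$,
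\begin{equation}\label{bessel}
\int_{t_0}^{t_0+1}\Big|\sum_ja_je^{it\sigma_j}\Big|^2dt\le C\sum_{j,l}|a_j||a_l|e^{-(\sigma_j-\sigma_l)^2/2}\le C\sum_b\Big(\sum_{j\in b}|a_j|\Big)^2.
\end{equation}
The first inequality follows by bounding the indicator of the interval by $2e^{-(t-t_0)^2/2}$.

The main tool is the following estimate. Let $\mathcal B=\{(z,z')\in\R^N\times\R^N:|z|^2+|z'|^2\le2\}$.

\begin{claim}\label{claim}
Let $T\ge1$, and let $(\Psi_t)_{t\in[0,T]}$ be a deterministic measurable family of nonnegative $\ell$-Lipschitz functions on $\mathcal B$. Suppose that $(\E_O\Psi_t(Oz,Oz')^2)^{1/2}\le\psi$ for all $t$ and all $(z,z')\in\mathcal B$. Then, with probability at least $1-e^{-\delta n}$,
\[
\sup_{(z,z')\in\mathcal B}\Big(\frac1T\int_0^T\Psi_t(e^{-tA}z,e^{-tA}z')^2\,dt\Big)^{1/2}\le\psi+C\ell\omega,
\]
where $C$ is an absolute constant.
\end{claim}

The proof is in Appendix \ref{app}. For a deterministic measurable family of real $\ell$-Lipschitz functions $\Phi_t$ on $\mathcal B$, put $\Phi_t^\circ(z,z')=\E_O\Phi_t(Oz,Oz')$. By \eqref{conc}, the functions $|\Phi_t-\Phi_t^\circ|$ satisfy the hypothesis of the claim with $\psi=C\ell n^{-1/2}$. Thus, with probability at least $1-e^{-\delta n}$,
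\begin{equation}\label{ergodic}
\sup_{(z,z')\in\mathcal B}\int_0^T|\Phi_t-\Phi_t^\circ|(e^{-tA}z,e^{-tA}z')\,dt\le CT\ell\omega.
\end{equation}

Next, let $\bfe$ be a deterministic unit vector and $w=O^\top\bfe$. Each $|w_b|$ is a $1$-Lipschitz function of $O$ with mean at most $\sqrt{2\delta}$. By \eqref{conc} and a union bound over the blocks, with high probability,
\begin{equation}\label{deloc}
\max_b|w_b|\le\omega.
\end{equation}
On this event $|(\Id-A)^{-1}\bfe|^2=\sum_j|w_j|^2/(1+\sigma_j^2)\le C\omega^2$, because $\sigma_j\ge b-1$ in block $b$.

This locates the equilibrium. Lemma \ref{lem:tilt} and $\langle Am^*,m^*\rangle=0$ give $\lambda_0|m^*|^2\le-\langle\theta(0),m^*\rangle$. Hence $|m^*|\le C\sqrt n$ and $|Am^*|=|\theta(m^*)|\le C\sqrt n$. Choosing $\bfe$ with $\theta(0)=|\theta(0)|\bfe$, we get
\[
\lambda_0|m^*|^2\le|(\Id-A)^{-1}\theta(0)|\,|(\Id+A)m^*|\le C\omega n.
\]
So, with high probability,
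\begin{equation}\label{location}
W_2(\rho^*,\pi_0)\le C\sqrt{\omega n}.
\end{equation}

\paragraph{Part 2.} Write $m_0=r_0\bfe$ for a deterministic unit vector $\bfe$, and put $\bfe_t=e^{-tA}\bfe=(x_t,y_t)$. We drive \eqref{split} and \eqref{avg} by the same Brownian motion. We show that for every $T\ge1$, with high probability,
\begin{equation}\label{shadow}
\varepsilon_t:=|m_t-r_t\bfe_t|+\|\xi_t-\bar\xi_t\|\le C_T\sqrt{\omega n}\qquad\text{for all }t\le T.
\end{equation}
Define
\[
F_s(z)=n^{-1/2}\,\E\nabla V(\bar\xi_s+r_sz),\qquad\mathcal H_s(z)=n^{-1/2}\big(\nabla V(\bar\xi_s+r_sz)-\nabla V_s(\bar\xi_s)\big).
\]
These maps take values in $\R^N$ and in $L^2$ respectively, and they do not depend on $P$. For $s\le2T$ they are $C_T$-Lipschitz and bounded by $C_T(1+|z|)$, by \eqref{apriori}. Moreover $\E_G\mathcal H_s(G)=0$. Subtracting the equations for $e^{tA}m_t$ and $r_t\bfe$, and those for $\xi_t$ and $\bar\xi_t$, gives
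\[
\varepsilon_t\le2L\int_0^t\varepsilon_s\,ds+\sqrt n\,\big(\|\mathcal R_1(t)\|+|\mathcal R_2(t)|\big),
\]
where
\[
\mathcal R_1(t)=\int_0^t\mathcal H_s(\bfe_s)\,ds,\qquad\mathcal R_2(t)=\int_0^t\Big(e^{sA}F_s(\bfe_s)-\E_G\langle G,F_s(G)\rangle\,\bfe\Big)ds.
\]
By Gr\"onwall's inequality, it suffices to bound both residuals by $C_T\sqrt\omega$ on $[0,T]$.

\emph{Comparison with Gaussian vectors.} For $z=(x,y)$ and $z'=(x',y')$, consider the $2\times2$ Gram matrices of $(x,x')$ and of $(y,y')$. Let $d(z,z')$ be the sum of their Frobenius distances to $\frac12\Id$. If $G'$ is an independent copy of $G$, then for deterministic $z,z'$,
\begin{equation}\label{gauss}
W_2\big((Oz,Oz'),(G,G')\big)\le C\big(d(z,z')+n^{-1/2}\big).
\end{equation}
Indeed, the $n\times2$ matrix $[O_1x,O_1x']$ has the law of $QS^{1/2}$, where $Q$ is a uniform orthonormal $2$-frame and $S$ is the Gram matrix of $(x,x')$. The corresponding Gaussian matrix has the law of $Q\tilde S^{1/2}$, where $\tilde S$ is its Gram matrix and is independent of $Q$. We have $\E_G\|\tilde S-\frac12\Id\|_F^2\le C/n$ and $\|S^{1/2}-2^{-1/2}\Id\|_F\le\sqrt2\|S-\frac12\Id\|_F$, and the latter bound also holds for $\tilde S$. Applying the same coupling independently to the $y$ components proves \eqref{gauss}.

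Let $w=O^\top\bfe$, $\varphi_1(t)=\sum_j|w_j|^2e^{it\sigma_j}$ and $\varphi_2(t)=\sum_jw_j^2e^{it\sigma_j}$. On the event \eqref{deloc}, inequality \eqref{bessel} shows that $\varphi_1$ and $\varphi_2$ have $L^2$ norm at most $C\omega$ on every unit interval. Also
\[
2\langle x_s,x_{s'}\rangle=\mathrm{Re}\big(\varphi_1(s-s')+\varphi_2(s+s')\big),\qquad2\langle y_s,y_{s'}\rangle=\mathrm{Re}\big(\varphi_1(s-s')-\varphi_2(s+s')\big).
\]
Since $\varphi_1(0)=1$, we obtain, with $\mathcal T=\{(x,y):|x|^2=|y|^2=\frac12\}$,
\begin{equation}\label{decor}
\int_0^T\!\!\int_0^Td(\bfe_s,\bfe_{s'})\,ds\,ds'+\int_0^T\mathrm{dist}(\bfe_s,\mathcal T)\,ds\le C_T\omega.
\end{equation}

\emph{The residual $\mathcal R_1$.} Put $\Phi_{s,s'}(z,z')=\E\langle\mathcal H_s(z),\mathcal H_{s'}(z')\rangle$. This function is bounded by $C_T$ and $C_T$-Lipschitz on $\mathcal B$, and
\[
\|\mathcal R_1(t)\|^2=\int_0^t\!\!\int_0^t\Phi_{s,s'}(\bfe_s,\bfe_{s'})\,ds\,ds'.
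\]
The average of $\Phi_{s,s'}(G,G')$ is zero. By \eqref{gauss} and \eqref{decor}, the integral of $|\Phi^\circ_{s,s'}(\bfe_s,\bfe_{s'})|$ over $[0,T]^2$ is therefore at most $C_T\omega$.

For each lag $\tau\in[0,T]$, we apply \eqref{ergodic} to the family $(\Phi_{s,s+\tau})_s$ at the point $(\bfe,\bfe_\tau)$. This point depends on $P$, which is allowed because \eqref{ergodic} is uniform on $\mathcal B$. With probability at least $1-e^{-\delta n}$,
\[
\int_0^T|\Phi_{s,s+\tau}-\Phi^\circ_{s,s+\tau}|(\bfe_s,\bfe_{s+\tau})\,ds\le C_T\omega.
\]
By Fubini's theorem and Markov's inequality, with high probability the set of lags for which this fails has measure at most $T\omega$. For those lags the integral is at most $C_T$. Integrating in $\tau$ and using the symmetry in $(s,s')$ gives $\sup_{t\le T}\|\mathcal R_1(t)\|^2\le C_T\omega$.

\emph{The residual $\mathcal R_2$.} Let $F_s^\circ(z)=\E_O[O^\top F_s(Oz)]$. Apply \eqref{ergodic} to $\Phi_s(z,z')=\langle z',F_s(z)\rangle$ with $z=\bfe$, and take the supremum over unit vectors $z'$. With high probability,
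\[
\sup_{t\le T}\Big|\int_0^te^{sA}(F_s-F_s^\circ)(\bfe_s)\,ds\Big|\le C_T\omega.
\]
The map $F_s^\circ$ commutes with $\mathsf O(n)\times\mathsf O(n)$. This group acts transitively on $\mathcal T$, and the vectors fixed by the stabilizer of $z=(x,y)\in\mathcal T$ are the real combinations of $z$ and $\bar z=(x,-y)$. Hence there are real numbers $a_s,a_s'$, bounded by $C_T$, such that
\[
F_s^\circ(z)=a_sz+a_s'\bar z\qquad\text{for all }z\in\mathcal T.
\]
For $z\in\mathcal T$ we have $a_s=\E_O\langle Oz,F_s(Oz)\rangle$. Inequality \eqref{gauss}, with $z'$ chosen so that $d(z,z')=0$, gives $|a_s-\E_G\langle G,F_s(G)\rangle|\le C_Tn^{-1/2}$.

Since $F_s^\circ$ is $C_T$-Lipschitz, \eqref{decor} lets us replace $F_s^\circ(\bfe_s)$ by $a_s\bfe_s+a_s'\overline{\bfe_s}$ with a total error of $C_T\omega$. Now $e^{sA}\bfe_s=\bfe$ and $e^{sA}\overline{\bfe_s}=Oe^{-2is\Sigma}\bar w$, and
\[
\Big|\int_0^ta_s'e^{-2is\Sigma}\bar w\,ds\Big|^2=\int_0^t\!\!\int_0^ta_s'a_{s'}'\,\varphi_1(2s'-2s)\,ds\,ds'\le C_T\omega.
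\]
Thus $\sup_{t\le T}|\mathcal R_2(t)|\le C_T\sqrt\omega$, and \eqref{shadow} follows.

\paragraph{Part 3.} Let $D_t=W_2(Z_t,\rho^*)$. We find $T\ge1$ and $\kappa_0>0$ such that, for all sufficiently small $\delta$, the following holds with high probability. Every solution of \eqref{sde}, whose initial law may now depend on $P$, satisfies
\begin{equation}\label{local}
D_0\le\kappa_0\sqrt n\quad\Longrightarrow\quad D_T\le e^{-\lambda T}D_0.
\end{equation}
A Taylor expansion is not accurate for every perturbation of size $\kappa_0\sqrt n$. We will show that the perturbations generated by the mean are spread over many coordinates at most times, and that the expansion is accurate for those.

Fix $\lambda<\lambda_1<\lambda_2<\lambda_0$. The parameters $T\ge1$ and $\kappa,\kappa_0\in(0,1)$ will be chosen at the end. The constants $C$ and $C_T$ do not depend on $\kappa$ or $\kappa_0$.

\emph{A norm for the Taylor remainder.} For a square integrable random vector $v$, define
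\[
[v]=\inf\big\{\|v_1\|+\kappa\sqrt n\ \mathrm{ess\,sup}\,|v_2|_\infty:\ v=v_1+v_2\big\}.
\]
This is a norm, and $[v]\le\|v\|$. It depends only on the law of $v$, because it suffices to let $v_2$ be a coordinatewise truncation of $v$. Let $\zeta,\zeta',v$ be random vectors with $\|\zeta-\zeta'\|+\|v\|\le\kappa\sqrt n$. Then
\begin{equation}\label{taylor}
\|\nabla V(\zeta+v)-\nabla V(\zeta)-\nabla^2V(\zeta')v\|\le2L[v].
\end{equation}
Indeed, the remainder equals $\int_0^1(\nabla^2V(\zeta+sv)-\nabla^2V(\zeta'))(v_1+v_2)\,ds$. By Assumption \ref{as:reg}, its length is at most $2L|v_1|+L(|\zeta-\zeta'|+|v|)|v_2|_\infty$.

Let $\Gamma$ be a random matrix, independent of $O$, with $\|\Gamma\|_\op\le1$ almost surely. For a unit vector $z$, each coordinate of $\Gamma Oz$ has fourth moment at most $C/n^2$. Truncating the coordinates at level $(\kappa n)^{-1/2}$ gives $\E_O\|v_1\|^2\le N\cdot\kappa n\cdot C/n^2$ and $\kappa\sqrt n|v_2|_\infty\le\sqrt\kappa$. Therefore
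\begin{equation}\label{flat}
\E_O\big([\Gamma Oz]^2\big)\le C\kappa.
\end{equation}

\emph{The event.} Let $Z^0$ be the stationary diffusion with drift $\theta(0)-\nabla V$ and law $\pi_0$, and put $M_t=\nabla^2V(Z_t^0)$. For $0\le s\le t\le T$, define random matrices $\Gamma_{t,s}$ by
\[
\partial_t\Gamma_{t,s}=-\cC(M_t\Gamma_{t,s}),\qquad\Gamma_{s,s}=-\cC M_s.
\]
Centering at most doubles an almost sure bound, so $\|\Gamma_{t,s}\|_\op\le2Le^{2LT}$ almost surely. For $z\in\R^N$, put
\[
\Psi_s(z)=[z]+\int_s^T[\Gamma_{t,s}z]\,dt.
\]
Each $\Psi_s$ is a norm bounded by $C_T|z|$. It does not depend on $P$, because we linearize around $\pi_0$ and not around $\rho^*$. By \eqref{flat} and Claim \ref{claim}, with high probability,
\begin{equation}\label{smoothing}
\int_0^T\Psi_s(e^{-sA}z)\,ds\le C_T(\sqrt\kappa+\omega)|z|\qquad\text{for all }z\in\R^N.
\end{equation}
For the rest of Part 3, we fix a matrix $P$ satisfying \eqref{location} and \eqref{smoothing}.

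\emph{The linear equation.} Let $Z$ solve \eqref{sde} with $D_0\le\kappa_0\sqrt n$. We couple $Z_0$ and $Z_0^0$ optimally and use one Brownian motion for all processes. Put $v_t=m_t-m^*$. We have $D_0^2=|v_0|^2+W_2^2(Z_0-v_0,\rho^*)$.

Let $\tilde\xi$ solve \eqref{frozen} with $U=0$ and $\tilde\xi_0=Z_0-v_0$. Its mean is $m^*$. By Lemma \ref{lem:frozen},
\begin{equation}\label{source}
h_t:=\E\nabla V(\tilde\xi_t)-\theta(m^*)\qquad\text{satisfies}\qquad|h_t|\le LW_2(\tilde\xi_t,\rho^*)\le Ce^{-\lambda_1t}D_0.
\end{equation}
The difference $\Lambda_t=Z_t-\tilde\xi_t$ has mean $v_t$. Since $\theta(m^*)=-Am^*$, it solves
\[
\dot\Lambda_t=-A\,\E\Lambda_t-\big(\nabla V(\tilde\xi_t+\Lambda_t)-\nabla V(\tilde\xi_t)\big)-h_t,\qquad\Lambda_0=v_0.
\]
We compare it with the solution of
\begin{equation}\label{linear}
\dot\chi_t=-A\,\E\chi_t-M_t\chi_t-h_t,\qquad\chi_0=v_0,
\end{equation}
and we write $u_t=\E\chi_t$. The operator $\chi\mapsto A\,\E\chi$ is skew-adjoint on $L^2$, so $\|\chi_t\|\le C_TD_0$ on $[0,T]$.

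\emph{Decay of $u_t$.} Let $\cL$ be minus the generator of $Z^0$, acting on mean-zero functions in $L^2(\pi_0)$. It is self-adjoint, its Dirichlet form is $\beta^{-1}\int|\nabla\phi|^2d\pi_0$, and $\cL\ge\lambda_0$. With $\ell_a(z)=a\cdot z$, the map $\iota a=(\beta\cL)^{1/2}\ell_a$ is an isometry from $\R^N$ into this space.

Let $J_{t,s}$ solve $\partial_tJ_{t,s}=-M_tJ_{t,s}$ with $J_{s,s}=\Id$. This is the Jacobian of the stochastic flow of $Z^0$. By stationarity,
\[
\langle a,\E J_{t,s}\,a'\rangle=\int\nabla e^{-(t-s)\cL}\ell_a\cdot\nabla\ell_{a'}\,d\pi_0,\qquad\text{that is,}\qquad\E J_{t,s}=\iota^*e^{-(t-s)\cL}\iota.
\]
The vectors $v_0$ and $Au_s+h_s$ are deterministic. Taking expectations in Duhamel's formula for \eqref{linear} therefore gives $u_t=\iota^*\phi_t$, where
\[
\phi_t=e^{-t\cL}\iota v_0-\int_0^te^{-(t-s)\cL}\iota(Au_s+h_s)\,ds.
\]
Thus $\phi$ is the mild solution of $\dot\phi=-(\cL+\iota A\iota^*)\phi-\iota h$. The operator $\iota A\iota^*$ is bounded and skew-adjoint, so the semigroup of this equation has norm at most $e^{-\lambda_0t}$. With \eqref{source}, we obtain
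\begin{equation}\label{udecay}
|u_t|\le e^{-\lambda_0t}|v_0|+\int_0^te^{-\lambda_0(t-s)}|h_s|\,ds\le Ce^{-\lambda_1t}D_0.
\end{equation}

\emph{The linearization error.} Centering \eqref{linear} shows that $\chi_t=u_t+\int_0^t\Gamma_{t,s}u_s\,ds$. Taking its mean gives
\[
u_s=e^{-sA}\Big(v_0-\int_0^se^{s'A}\big(\E(M_{s'}\chi_{s'})+h_{s'}\big)\,ds'\Big),
\]
where the integrand has length at most $C_TD_0$. The triangle inequality for the norms $[\,\cdot\,]$ and $\Psi_s$, followed by \eqref{smoothing}, yields
\begin{equation}\label{chiflat}
\int_0^T[\chi_t]\,dt\le\int_0^T\Psi_s(u_s)\,ds\le C_T(\sqrt\kappa+\omega)D_0.
\end{equation}
Both $\tilde\xi$ and $Z^0$ solve \eqref{frozen} with $U=0$, so $\|\tilde\xi_t-Z_t^0\|\le e^{Lt}(2D_0+W_2(\rho^*,\pi_0))$. By \eqref{location}, for $t\le T$,
\begin{equation}\label{small}
\|\tilde\xi_t-Z_t^0\|+\|\chi_t\|\le C_T(\kappa_0+\sqrt\omega)\sqrt n\le\kappa\sqrt n,
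\end{equation}
provided that $\kappa_0$ and $\delta$ are small in terms of $T$ and $\kappa$. Then \eqref{taylor} and the skew-symmetry of $A$ give
\[
\frac{d}{dt}\|\Lambda_t-\chi_t\|\le L\|\Lambda_t-\chi_t\|+2L[\chi_t].
\]
We have $\Lambda_0=\chi_0$ and $|v_t-u_t|\le\|\Lambda_t-\chi_t\|$. Combining this with \eqref{udecay} and \eqref{chiflat}, we get
\[
|v_t|\le\big(Ce^{-\lambda_1t}+C_T(\sqrt\kappa+\omega)\big)D_0\qquad\text{for }t\le T.
\]

Finally, $Z_t-v_t$ has mean $m^*$ and solves \eqref{frozen} with $U_t=\nabla V(\cdot+v_t)-\nabla V$ and $a_t=L|v_t|$. Lemma \ref{lem:frozen} with rate $\lambda_2$ gives
\[
D_T\le|v_T|+W_2(Z_T-v_T,\rho^*)\le\big(Ce^{-\lambda_1T}+C_T(\sqrt\kappa+\omega)\big)D_0.
\]
We choose $T$ so that $Ce^{-\lambda_1T}\le\frac12e^{-\lambda T}$, and then $\kappa$ so that $C_T\sqrt\kappa\le\frac14e^{-\lambda T}$. We then take $\kappa_0$ and $\delta$ small enough that \eqref{small} holds and $C_T\omega\le\frac14e^{-\lambda T}$. This proves \eqref{local}.

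\paragraph{Part 4.} We return to the solution with the given initial law. By Theorem \ref{thm:entropy}, there is $T_1\ge1$, independent of $n$ and $\delta$, such that $r_{T_1}+W_2(\bar\rho_{T_1},\pi_0)\le\frac12\kappa_0\sqrt n$. By \eqref{shadow} and \eqref{location}, with high probability,
\[
D_{T_1}\le\varepsilon_{T_1}+r_{T_1}+W_2(\bar\rho_{T_1},\pi_0)+W_2(\pi_0,\rho^*)\le\big(\tfrac12\kappa_0+C_{T_1}\sqrt\omega\big)\sqrt n.
\]
Fix $\delta$ so small that Part 3 applies and the right side is at most $\kappa_0\sqrt n$. Equation \eqref{sde} is autonomous, and \eqref{local} holds for all initial laws on a single event. We can therefore iterate it to get $D_{T_1+jT}\le e^{-\lambda jT}D_{T_1}$ for all integers $j\ge0$.

Synchronous coupling with the stationary solution, together with the skew-symmetry of $A$, gives $D_{t+s}\le e^{Ls}D_t$ for all $s,t\ge0$. Hence $D_t\le e^{(L+\lambda)(T_1+T)}e^{-\lambda t}D_0$ for all $t\ge0$. The exceptional probability is at most $C\delta^{-1}e^{-\delta n}$, and $\delta$ is now a fixed constant. Undoing the rescaling changes $W_2$ by a factor depending only on $\eta$. This proves \eqref{decay}. $\Box$

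\section{Oscillation of the game with diagonal interaction}\label{sec:cycle}
We now show that Theorem \ref{thm:main} is false without the random singular vectors. The mechanism is the one found by Mourrat and Pillaud-Vivien \cite{mpv}. Their quartic potential has an unbounded Hessian, so we give an example that satisfies our assumptions.

Let $J_0,J_1$ be the Bessel functions of the first kind, let $j_0\approx2.405$ be the first positive zero of $J_0$, and put $\mu=j_0/(2J_1(j_0))\approx2.32$. We take
\begin{equation}\label{example}
f(x)=g(x)=\sum_{i=1}^n\Big(\frac{x_i^2}{2}+\mu\cos x_i\Big),\qquad\eta=1,
\end{equation}
and we let $p_0,q_0$ be the point masses at $(j_0,\dots,j_0)$ and at $0$. Assumptions \ref{as:reg} and \ref{as:lsi} hold with $L=1+\mu$, $R=j_0$ and $\alpha_x=\alpha_y=\beta e^{-2\beta\mu}$.

\begin{thm}\label{thm:cycle}
There is $\beta_0>0$ such that for every $\beta\ge\beta_0$ there are $\delta,\lambda,c,C>0$ with the following property. For the data above and every $\delta$-spread $\Sigma$:
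\begin{enumerate}
\item[(i)] if $P=\Sigma$, then $W_2(p_t\otimes q_t,p^*\otimes q^*)\ge\sqrt{2n}$ for all $t\ge0$;
\item[(ii)] if $P=O_1\Sigma O_2^\top$ with $O_1,O_2$ independent and Haar distributed, then \eqref{decay} holds with probability at least $1-Ce^{-cn}$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement (ii) is Theorem \ref{thm:main}. For (i), the pairs $(x_i,y_i)$ evolve independently. Consider one pair, with singular value $\sigma$. Write its mean as $e^{i\sigma t}w_t\in\mathbb C$, its fluctuation as $\xi_t=(\xi_t^1,\xi_t^2)$, and its two-dimensional potential as $V$. Then \eqref{split} reads
\begin{equation}\label{pair}
\dot w=-e^{-i\sigma t}\,\E\nabla V(\xi+e^{i\sigma t}w),\qquad d\xi=-\cC\nabla V(\xi+e^{i\sigma t}w)\,dt+\sqrt{2\beta^{-1}}\,dB.
\end{equation}
The drift is periodic in $\sigma t$ and Lipschitz on $\mathbb C\times L^2$, with an absolute constant. The average of $V(\xi+e^{i\vartheta}w)$ over $\vartheta$ is
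\[
\tfrac12|w|^2+\tfrac12|\xi|^2+\mu J_0(|w|)(\cos\xi^1+\cos\xi^2).
\]
Averaging the drift and removing the noise therefore gives, with $r=|w|$,
\begin{equation}\label{circle}
\dot r=-r+\mu J_1(r)\,\E(\cos\xi^1+\cos\xi^2),\qquad\dot\xi^l=-\xi^l+\mu J_0(r)\,\cC\sin\xi^l,\quad l=1,2.
\end{equation}

The function $-r+2\mu J_1(r)$ vanishes at $j_0$. Its derivative there is $-2$, because $J_1'(j_0)=-J_1(j_0)/j_0$. Put $\mathcal E=((r-j_0)^2+\|\xi\|^2)^{1/2}$. Using $J_0(j_0)=0$ and $|2-\E(\cos\xi^1+\cos\xi^2)|\le\frac12\|\xi\|^2$, we find that along \eqref{circle}, when $\mathcal E\le1$,
\[
\frac12\frac{d}{dt}\mathcal E^2\le-\mathcal E^2+C\mathcal E^3
\]
with an absolute constant $C$. So there is an absolute $\epsilon\in(0,0.1)$ such that $\mathcal E_0\le\epsilon$ implies $\mathcal E_t\le e^{-t/2}\epsilon$ along \eqref{circle}.

Now compare \eqref{pair} and its averaged version on a time interval of length one, starting from a common state with $\mathcal E\le\epsilon$. The averaged solution is bounded and has bounded velocity. Along it, the difference of the two drifts has integral $O(\sigma^{-2})$ over each period, and hence $O(\sigma^{-1})$ over every subinterval. The noise contributes $O(\beta^{-1/2})$. By Gr\"onwall's inequality, the two solutions differ by at most $C(\sigma^{-1}+\beta^{-1/2})$, with $C$ absolute.

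Choose an integer $\sigma_0$ and a number $\beta_0$ such that this error is at most $(1-e^{-1/2})\epsilon$ for $\sigma\ge\sigma_0$ and $\beta\ge\beta_0$. Our initial state has $\mathcal E=0$. By induction, the solution of \eqref{pair} has $\mathcal E\le\epsilon$ at integer times and $\mathcal E\le2\epsilon$ at all times. In particular, $|w_t|\ge2$ for all $t$.

If $\delta\le1/(2\sigma_0)$, then at least $n/2$ singular values exceed $\sigma_0$, so $|m_t|^2\ge2n$. The potentials are even, so $m^*=0$. Since $W_2(Z_t,\rho^*)\ge|m_t-m^*|$, statement (i) follows.
\end{proof}

\section{Discussion}
For the games considered here, strong bilinear interaction can prevent convergence when the singular vectors are aligned with the coordinates of the potentials. With random singular vectors in high dimension, the rotating mean acts on each player as a Gaussian smoothing, and the identity \eqref{identity} damps the oscillation at every positive temperature. No separation of timescales is needed.

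Several questions remain open. Our theorem does not cover random interactions of moderate strength, or initializations far from equilibrium that are chosen with knowledge of $P$. It concerns the mean-field equation in continuous time, and we have not studied particle approximations. Finally, the proof uses that a bilinear interaction acts only through the means. It would be interesting to know whether a similar entropy identity holds for random interactions between nonlinear features of the two players.

\appendix
\section{Proof of Claim \ref{claim}}\label{app}
By scaling we take $\ell=1$. All constants in this appendix are absolute. We view $w\in\mathcal B$ as a pair of vectors in $\mathbb C^n$, and matrices act on both members of the pair. Put $w_t=e^{it\Sigma}w$. We have to bound the supremum over $w\in\mathcal B$ of
\[
Y(O,w)=\Big(\frac1T\int_0^T\Psi_t(Ow_t)^2\,dt\Big)^{1/2}.
\]
Call a block $b$ \emph{heavy} for $w$ if $|w_b|^2>\sqrt\delta$, and let $S(w)$ be the union of the heavy blocks. There are at most $2/\sqrt\delta$ heavy blocks, so $|S(w)|\le4\sqrt\delta\,n\le n/2$. The number of possible sets $S(w)$ is at most $(3/\delta)^{2/\sqrt\delta}$. On the other blocks, the time integral improves the concentration enough to allow a net of the whole ball. On the heavy blocks, a much smaller net suffices.

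Fix one of the possible sets $S$. Write $w=w^S+w^{S^c}$ for the decomposition into the parts supported on $S$ and off $S$. Let $\mathbb G_S\cong\mathsf{SO}(n-|S|)\times\mathsf{SO}(n-|S|)$ be the group that rotates the real and imaginary parts of the coordinates off $S$, and let $Q$ be Haar distributed on it. Define
\[
\Psi_{t,S}(O,v)=\big(\E_Q\Psi_t(OQv)^2\big)^{1/2},\qquad Y_S(O,w)=\Big(\frac1T\int_0^T\sup_q\Psi_{t,S}(O,w_t^S+q)^2\,dt\Big)^{1/2},
\]
where the supremum is over pairs $q$ supported off $S$ with $|q|\le|w^{S^c}|$. The function $Y$ is $1$-Lipschitz in $w$. The function $Y_S$ depends on $w$ only through $(w^S,|w^{S^c}|)$, and it is $1$-Lipschitz in these variables. It is $\sqrt2$-Lipschitz in $O$, and $Y_S(OQ,w)=Y_S(O,w)$ for $Q\in\mathbb G_S$.

\begin{lemma}\label{lem:light}
With probability at least $1-\frac12e^{-\delta n}$, we have $Y(O,w)\le Y_{S(w)}(O,w)+C\omega$ for all $w\in\mathcal B$.
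\end{lemma}
\begin{proof}
Fix $w$ and put $S=S(w)$. For $Q,Q'\in\mathbb G_S$, view a row of $Q-Q'$ as a vector $a\in\mathbb C^n$. It is supported off $S$. If $v$ is either member of the pair $w$, then $\langle a,e^{it\Sigma}v\rangle=\mathrm{Re}\sum_j\bar a_jv_je^{it\sigma_j}$. By \eqref{bessel} and Cauchy--Schwarz,
\[
\frac1T\int_0^T\langle a,e^{it\Sigma}v\rangle^2dt\le C\sum_{b\text{ not heavy}}|a_b|^2|v_b|^2\le C\sqrt\delta\,|a|^2.
\]
Summing over the rows shows that, for fixed $O$, the map $Q\mapsto Y(OQ,w)$ is $C\delta^{1/4}$-Lipschitz. Its mean is at most $Y_S(O,w)$, by Jensen's inequality. Since $OQ$ has the law of $O$, inequality \eqref{conc} on $\mathbb G_S$ gives
\[
\mathbb P\big(Y(O,w)>Y_S(O,w)+\omega\big)\le\exp(-cn\omega^2/\sqrt\delta)=\exp(-cn\delta^{-1/10}).
\]
For each $S$, choose a $\delta$-net inside $\{w\in\mathcal B:S(w)=S\}$. These nets have at most $2^n(C/\delta)^{4n}$ points in total. For small $\delta$, a union bound gives the inequality $Y\le Y_S+\omega$ at all net points, with the stated probability. The Lipschitz continuity in $w$ extends it to $\mathcal B$, with an additional error $2\delta$.
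\end{proof}

\begin{lemma}\label{lem:heavy}
With probability at least $1-\frac12e^{-\delta n}$, we have $Y_{S(w)}(O,w)\le\psi+C\omega$ for all $w\in\mathcal B$.
\end{lemma}
\begin{proof}
Fix $w$, $S=S(w)$ and $t$. For each admissible $q$, the function $O\mapsto\Psi_{t,S}(O,w_t^S+q)$ is $\sqrt2$-Lipschitz and has root mean square at most $\psi$.

This function depends only on the $\mathbb G_S$-orbit of $q$. A pair $q$ consists of two real parts and two imaginary parts, so its orbit contains a pair supported on two fixed indices. The supremum over $q$ is thus over a ball of real dimension $8$, and the function is $1$-Lipschitz in $q$. An $n^{-1/2}$-net of this ball has at most $(Cn)^4$ points. By \eqref{conc}, a union bound and integration of the tail,
\[
\Big(\E_O\sup_q\Psi_{t,S}(O,w_t^S+q)^2\Big)^{1/2}\le\psi+C\sqrt{\frac{\log n}{n}}\le\psi+C\omega,
\]
where we used $n\ge1/\delta$. Integrating in $t$ gives $\E_OY_S(O,w)\le\psi+C\omega$. A second application of \eqref{conc} yields
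\[
\mathbb P\big(Y_S(O,w)>\psi+(C+1)\omega\big)\le\exp(-cn\delta^{2/5}).
\]

The variables $(w^S,|w^{S^c}|)$ range over a bounded set of dimension at most $16\sqrt\delta\,n+1$. Choose a $\delta$-net inside this set for each possible $S$. Since $1/\sqrt\delta\le\sqrt\delta\,n$, these nets have at most $\exp(C\sqrt\delta\,n\log(1/\delta))$ points in total. For small $\delta$, we have $c\delta^{2/5}\ge C\sqrt\delta\log(1/\delta)+2\delta$. A union bound and the Lipschitz continuity of $Y_S$ finish the proof.
\end{proof}

Lemmas \ref{lem:light} and \ref{lem:heavy} together prove Claim \ref{claim}.

\begin{thebibliography}{99}

\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{anlu} J.~An and J.~Lu. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.

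\bibitem{anwang} J.~An and L.~Wang. Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528, 2026.

\bibitem{atw} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques}, 130:223--233, 2006.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bkrs} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{blm} J.~Bourgain, J.~Lindenstrauss, and V.~D. Milman. Minkowski sums and symmetrizations. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317. Springer, 1988.

\bibitem{cai} Y.~Cai, S.~Mitra, X.~Wang, and A.~Wibisono. On the convergence of min-max Langevin dynamics and algorithm. arXiv:2412.20471, 2024.

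\bibitem{conger} L.~Conger, F.~Hoffmann, E.~Mazumdar, and L.~J. Ratliff. Coupled Wasserstein gradient flows for min-max and cooperative games. arXiv:2411.07403, 2024.

\bibitem{cdi} H.~Crauel, T.~Damm, and A.~Ilchmann. Stabilization of linear systems by rotation. \emph{Journal of Differential Equations}, 234:412--438, 2007.

\bibitem{domingo} C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff, and J.~Bruna. A mean-field analysis of two-player zero-sum games. \emph{Advances in Neural Information Processing Systems}, 33:20215--20226, 2020.

\bibitem{ens} S.~Eberle, B.~Niethammer, and A.~Schlichting. Gradient flow formulation and longtime behaviour of a constrained Fokker--Planck equation. \emph{Nonlinear Analysis}, 158:142--167, 2017.

\bibitem{kim} J.~Kim, K.~Yamamoto, K.~Oko, Z.~Yang, and T.~Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. In \emph{International Conference on Learning Representations}, 2024.

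\bibitem{lu} Y.~Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. In \emph{International Conference on Machine Learning}, pages 22790--22811, 2023.

\bibitem{maying} C.~Ma and L.~Ying. Provably convergent quasistatic dynamics for mean-field two-player zero-sum games. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{mp} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

\bibitem{meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{ms} V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200. Springer, 1986.

\bibitem{mpv} J.-C. Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

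\bibitem{ov} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173:361--400, 2000.

\bibitem{svm} J.~A. Sanders, F.~Verhulst, and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\bibitem{seo} G.~Seo, M.~Shin, P.~Monmarch\'e, and B.~Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.

\bibitem{wcpartial} G.~Wang and L.~Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{wcopen} G.~Wang and L.~Chizat. Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. In \emph{Conference on Learning Theory}, pages 5345--5350, 2024.

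\bibitem{wclocal} G.~Wang and L.~Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

\end{thebibliography}
\end{document}
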